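# The Wasserstein Barycenter Loss Identifies Classes of Finite Graphs but Not Their Graphon Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein barycenter matching (WBM) layer learns the barycenter of a graph class by minimizing the mean squared Wasserstein distance to the node embeddings of that class. We ask how much of the class this loss remembers, as a function of the barycenter. Its Euclidean analogue remembers only a mean and a variance. In embedding dimension at least two, we prove that the WBM loss determines the entire distribution of any class of finite graphs with normalized, non-collinear embeddings, whatever the mixture of graph sizes. A linear head on squared distances is therefore a universal approximator on such classes. We then show that identifiability fails in the graphon limit, by constructing two disjoint classes of three-block graphons whose losses agree at every barycenter. On these classes, a linear head can fit any finite set of large graph sizes, yet every linear head has cross-entropy no better than chance as the size tends to infinity.

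## 1. Introduction

Message passing neural networks (MPNNs) turn a graph into a cloud of node embeddings, which must then be summarized by a vector. To improve generalization across graph sizes, Chu et al. (2023) summarize the cloud by its Wasserstein distances to learned class barycenters. Each barycenter is trained with the loss
$$\ell_P(b)=\mathbb E_{\nu\sim P}\,\mathcal W_2^2(\nu,b),\tag{1}$$
where $P$ is the distribution of the embedding clouds in the class.

Their analysis concerns the minimizer of (1). We consider the whole function: **can two different classes have the same WBM loss?** The question has a direct meaning for classification. Two classes have the same loss exactly when every linear function of squared distances has the same mean on both, whichever barycenters are used.

In a Hilbert space, $\mathbb E\|X-b\|^2=\|\mathbb EX-b\|^2+\operatorname{Var}X$, so almost everything is forgotten. The same holds for one-dimensional embeddings, through quantile functions. In higher dimensions the answer changes, and it differs between finite graphs and their limits.

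Our contributions are as follows. We characterize equality of losses for non-collinear classes of finite graphs, where the only ambiguities come from translating and rescaling individual clouds (Thm. 4.1). We deduce the universality of linear heads (Cor. 4.2). We give an explicit counterexample for graphons (Thm. 4.5). Finally, we use it to separate fitting from size generalization (Thm. 4.6).

## 2. Related Work

**Expressivity of transport readouts.** OT-GNN (Chen et al., 2020) and TFGW (Vincent-Cuaz et al., 2022) also represent graphs by distances to templates. The closest result to ours is Theorem 1 of Chen et al.: on clouds of one fixed size, linear combinations of *sigmoids* of squared Wasserstein distances are universal. Yao et al. (2026) construct nonlinear models that are universal across sizes. We remove the nonlinearity for finite graphs, and show that it cannot be removed uniformly in the size. Linear rules on similarities are the subject of Balcan et al. (2008), whose theory Chu et al. suggest as a future direction.

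**Max filtering.** For two uniform clouds of equal size, the cross term in $\mathcal W_2^2$ is a max filter for the permutation group (Cahill et al., 2022). Cahill et al. (2026) show that, for several group actions, linear combinations of max filters approximate optimal bi-Lipschitz embeddings. Our Lemma B.1 exhibits a nonzero invariant density orthogonal to every max filter on planar triangles.

**Distributions determined by distances.** Dubey et al. (2024), building on Lyons (2013), show that the laws of the distances to all centers determine a distribution when a power of the metric has strong negative type. The loss (1) keeps only one moment of each such law. For clouds of two equally weighted points, our question reduces to the classical injectivity of the cosine transform (Schneider, 2014, Sect. 3.5).

**Miscellaneous.** Several of our tools have precedents. Obtaining sequential cuts as limits of quadratic transport is in the spirit of Carlier et al. (2010). In one dimension, Lemma 4.3 is the classical Beta formula for expected order statistics. Its proof combines the expectation formula for mixed volumes (cf. Vitale, 1991) with the idea of mixed integrals (Philippon & Sombra, 2008). Our counterexample comes from the holomorphic discrete series of $SL_2(\mathbb R)$, which is known to lie in the kernel of the horospherical transform (see Gindikin, 2000). We verify it directly, using Feynman's parameter formula.

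## 3. Preliminaries

Fix an MPNN with output dimension $d$, written $F_L$ by Chu et al. We identify a graph with its embedding measure.

**Definition 3.1** (embedding measures and classes). A graph with node embeddings $x_1,\dots,x_N\in\mathbb R^d$, repetitions allowed, has *embedding measure* $\nu=\frac1N\sum_i\delta_{x_i}$. Let $\mathcal G$ be the set of these measures over all $N$. A measure is *collinear* if its support lies in a line. A *class* is a Borel law $P$ on the 2-Wasserstein space with $\mathbb E_P\,\rho(\nu)^2<\infty$, where $\rho(\nu)=\sup_{x\in\operatorname{supp}\nu}|x|$. It is a *class of finite graphs* if $P(\mathcal G)=1$.

**Definition 3.2** (barycenters and linear heads). A *barycenter* is any finitely supported probability measure. Its node positions and node weights are free parameters. A *linear head* is a function
$$f(\nu)=a_0+\sum_{j=1}^J a_j\,\mathcal W_2^2(\nu,b_j).$$

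Squared distances are the features computed in Algorithm 1 of Chu et al. Our statements about heads concern these features with no further nonlinearity.

Write $m(\nu)$, $M_2(\nu)$ and $\sigma(\nu)^2=M_2(\nu)-|m(\nu)|^2$ for the mean, second moment and variance.

**Definition 3.3** (shape law). If $\sigma(\nu)>0$, the *shape* $\bar\nu$ is the image of $\nu$ under $x\mapsto(x-m(\nu))/\sigma(\nu)$. We call $\nu$ *normalized* if $\nu=\bar\nu$. The *shape law* of $P$ is the finite measure
$$S_P(B)=\int_{\sigma>0}\sigma(\nu)\,\mathbf 1\{\bar\nu\in B\}\,dP(\nu).$$
We use the same definition for signed measures.

## 4. Main Results

We isolate the unavoidable ambiguities in Sect. 4.1. We treat finite graphs in Sect. 4.2, graphons in Sect. 4.3, and size generalization in Sect. 4.4.

### 4.1. Problem Formulation and Analysis

Let $\langle\nu,b\rangle$ be the maximum of $\int x\cdot y\,d\pi$ over couplings $\pi$ of $\nu$ and $b$. Then $\mathcal W_2^2(\nu,b)=M_2(\nu)+M_2(b)-2\langle\nu,b\rangle$. Since $M_2(\nu)=\mathcal W_2^2(\nu,\delta_0)$, the function $\langle\cdot,b\rangle$ is a linear head. Moreover,
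$$\ell_P(b)=\mathbb E_PM_2+M_2(b)-2\,(\mathbb E_Pm)\cdot m(b)-2\int\langle\kappa,b\rangle\,dS_P(\kappa).\tag{2}$$

Thus the loss sees at most $\mathbb E_PM_2$, $\mathbb E_Pm$ and $S_P$. Taking $b=\delta_y$ recovers the first two. The question is whether it also determines $S_P$. Collinear shapes must be excluded, because for measures on a fixed line, $\langle\nu,b\rangle$ is affine in the quantile function of $\nu$.

### 4.2. Classes of Finite Graphs

**Theorem 4.1** (identifiability for finite graphs). *Let $d\ge2$ and let $P,P'$ be classes of finite graphs. If $\ell_P=\ell_{P'}$, then $S_P$ and $S_{P'}$ agree on the non-collinear shapes. If both classes are almost surely non-collinear, then*
$$\ell_P=\ell_{P'}\iff \mathbb E_Pm=\mathbb E_{P'}m,\quad \mathbb E_PM_2=\mathbb E_{P'}M_2,\quad S_P=S_{P'}.$$
*If they are also almost surely normalized, then $\ell_P=\ell_{P'}$ implies $P=P'$.*

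No bound on the graph size and no general position assumption is needed. The proof is in Appx. A. Limits of barycenters let us remove mass from a cloud by successive half-space cuts. We interleave tiny cuts so that, when two atoms remain, the mass of one of them encodes the whole history of the removal.

**Corollary 4.2** (universality of linear heads). *Let $d\ge2$.*

1. *Let $P$ be a class of finite graphs. Every function in $L^2(P)$ of the form $\sigma(\nu)g(\bar\nu)$ that vanishes on collinear measures is an $L^2(P)$-limit of linear heads.*
2. *Let $K\subset\mathcal G$ be a compact set of normalized, non-collinear measures with $\sup_K\rho<\infty$. Then linear heads are dense in $C(K)$.*

### 4.3. Classes of Graphons

The following identity exchanges sampling noise on one side of a transport problem for random node weights on the other. It is proved in Appx. B.1.

**Lemma 4.3** (sampling equals reweighting). *Let $\nu$ have finite second moment, let $\hat\nu_N$ be the empirical measure of $N$ independent samples from $\nu$, and let $p$ be uniform on the probability simplex in $\mathbb R^N$. For all $y_1,\dots,y_N\in\mathbb R^d$,*
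$$\mathbb E\,\mathcal W_2^2\Big(\hat\nu_N,\frac1N\sum_i\delta_{y_i}\Big)=\mathbb E\,\mathcal W_2^2\Big(\nu,\sum_ip_i\delta_{y_i}\Big).\tag{3}$$

Identify a plane through the origin of $\mathbb R^d$ with $\mathbb C$, and put $\zeta=e^{2\pi i/3}$. Every centered triple $X=(x_0,x_1,x_2)$ in this plane is uniquely
$$x_j=z\zeta^j+w\zeta^{-j},\qquad (z,w)\in\mathbb C^2.$$
We have $\frac13\sum_j|x_j|^2=|z|^2+|w|^2$, and $Q(X)=|z|^2-|w|^2$ is a positive multiple of the signed area. Set
$$\Sigma=\{|z|^2+|w|^2=1,\ |w|<|z|\},\qquad \varphi(X)=\frac{w^2}{z^7}.\tag{4}$$
On $\Sigma$, the function $\varphi$ is bounded and odd. It is invariant under the cyclic relabeling $(z,w)\mapsto(\zeta z,\zeta^{-1}w)$. As the triples in $\Sigma$ are counterclockwise, $\varphi$ depends only on the unlabeled triangle.

**Definition 4.4** (the twin classes). For a label $y\in\{+1,-1\}$, draw $X\in\Sigma$ with density proportional to $(y\operatorname{Re}\varphi)_+$ with respect to surface measure. Independently, draw $(p_0,p_1,p_2)$ uniformly from the simplex. Let $P_y$ be the law of $\nu=\sum_jp_j\delta_{x_j}$.

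Each such $\nu$ is the limiting embedding measure of a graphon random graph model. Take the latent space $\{0,1,2\}$ with probabilities $p$, the constant graphon $1$, the signal $j\mapsto x_j$, and an MPNN that keeps each node's own feature. An $N$-node graph from this model has embedding measure $\hat\nu_N$.

**Theorem 4.5** (non-identifiability for graphons). *For every $d\ge2$, the classes $P_+$ and $P_-$ are almost surely non-collinear and have mutually singular shape laws. Nevertheless, $\ell_{P_+}(b)=\ell_{P_-}(b)$ for every $b$ with finite second moment.*

*Proof.* The shape of $\nu$ determines the triangle $X$, and hence the label $y=\operatorname{sign}\operatorname{Re}\varphi(X)$. This gives mutual singularity.

Apply Lemma 4.3 with $N=3$, sampling from the *barycenter*. If $Y$ consists of three independent samples from $b$, then
$$\mathbb E_p\,\mathcal W_2^2\Big(\sum_jp_j\delta_{x_j},\,b\Big)=1+M_2(b)-2\,\mathbb E\,h_Y(X),\qquad h_Y(X)=\max_{\pi\in S_3}\frac13\sum_jx_j\cdot y_{\pi(j)}.$$
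Only the projection of $Y$ onto the plane enters $h_Y$. Since $\varphi$ is odd, the two densities have the same normalizing constant, and their difference is a multiple of $\operatorname{Re}\varphi$. Lemma B.1 gives $\int_\Sigma h_Y\varphi=0$ for every $Y$. □

Normalization does not remove the example. Dividing $S_{P_+}$ and $S_{P_-}$ by their common total mass gives, by (2), two mutually singular normalized classes with the same loss.

### 4.4. Size Generalization Analysis

Draw a uniform label $y$, then $\nu\sim P_y$, then an $N$-node graph. The cross-entropy of a head $f$, in bits, is
$$R_N(f)=\mathbb E\log_2\big(1+e^{-yf(\hat\nu_N)}\big).$$
The uninformative head $f=0$ has risk $1$.

**Theorem 4.6** (fitting without size generalization). *For the twin classes, the following hold.*

1. *For every finite set of sizes and every $\varepsilon>0$, a single linear head satisfies $R_N(f)\le\frac6{N+2}+\varepsilon$ at each size $N$ in the set.*
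2. *Every linear head satisfies $\liminf_{N\to\infty}R_N(f)\ge1$.*
3. *If all node weights of the barycenters of a linear head $f$ are multiples of $1/N$, then $R_N(f)\ge1$.*

*Proof.* (1) Let $T(\hat\nu_N)=y$ if all three blocks occur in the graph, and $T=0$ otherwise. When all three occur, the shape of $\hat\nu_N$ determines both $y$ and $\sigma(\hat\nu_N)$. Hence Cor. 4.2 applies to $cT$, for any constant $c$, under the uniform mixture of the given sizes. A block is missing with probability at most $3\,\mathbb E(1-p_0)^N=6/(N+2)$. Therefore
$$R_N(cT)\le \frac6{N+2}+\log_2(1+e^{-c}).$$
Take $c$ large and use the Lipschitz continuity of the cross-entropy.

(2) By bounded convergence and Thm. 4.5, $\mathbb E[yf(\hat\nu_N)]\to\mathbb E[yf(\nu)]=0$. Apply Jensen's inequality.

(3) Each barycenter is uniform on $N$ points, with repetitions. Lemma 4.3 and Thm. 4.5 give $\mathbb E[yf(\hat\nu_N)]=0$ exactly. Apply Jensen's inequality again. □

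*Remark 4.7.* By part 3, uniformly weighted barycenters with as many nodes as the training graphs already fail at the training size. Nonlinear heads escape part 2. Indeed, by Stone–Weierstrass, polynomials in finitely many squared distances approximate every continuous function of measures supported in a fixed ball.

## 5. Conclusion and Discussion

Up to the elementary ambiguities in (2), the WBM loss determines every non-collinear class of finite graphs, but not every such class of graphons. The difference lies in the masses of the atoms. Rational masses can store a record of successive cuts, whereas uniformly random block proportions reduce every barycenter to a mixture of triangles.

Our universality result gives no useful bound on the number or size of the barycenters. The twin classes are continuous mixtures of graphons, and we do not know whether finite mixtures can behave in the same way.

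## References

Balcan, M.-F., Blum, A., and Srebro, N. A theory of learning with similarity functions. *Machine Learning*, 72, 2008.

Cahill, J., Iverson, J. W., Mixon, D. G., and Packer, D. Group-invariant max filtering. arXiv:2205.14039, 2022.

Cahill, J., Iverson, J. W., Mixon, D. G., and Willey, N. Approximation theorems in bilipschitz invariant theory. arXiv:2603.23643, 2026.

Carlier, G., Galichon, A., and Santambrogio, F. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.*, 41, 2010.

Chen, B., Bécigneul, G., Ganea, O.-E., Barzilay, R., and Jaakkola, T. Optimal transport graph neural networks. arXiv:2006.04804, 2020.

Chu, X., Jin, Y., Wang, X., Zhang, S., Wang, Y., Zhu, W., and Mei, H. Wasserstein barycenter matching for graph size generalization of message passing neural networks. *ICML*, 2023.

Dubey, P., Chen, Y., and Müller, H.-G. Metric statistics: exploration and inference for random objects with distance profiles. *Ann. Statist.*, 52, 2024.

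Gindikin, S. Integral geometry on SL(2;ℝ). *Math. Res. Lett.*, 7, 2000.

Kechris, A. S. *Classical Descriptive Set Theory*. Springer, 1995.

Lyons, R. Distance covariance in metric spaces. *Ann. Probab.*, 41, 2013.

Philippon, P. and Sombra, M. A refinement of the Bernštein–Kušnirenko estimate. *Adv. Math.*, 218, 2008.

Schneider, R. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

Vincent-Cuaz, C., Flamary, R., Corneli, M., Vayer, T., and Courty, N. Template based graph neural network with optimal transport distances. *NeurIPS*, 2022.

Vitale, R. A. Expected absolute random determinants and zonoids. *Ann. Appl. Probab.*, 1, 1991.

Yao, S., Levin, E., and Díaz, M. Any-dimensional invariant universality. arXiv:2605.23156, 2026.

---

**Organization of the appendix.** Section A proves the results on finite graphs. Section B proves the two identities behind the counterexample. Section C states the outside results that we use.

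## A. Identifiability for Finite Graphs

Both Thm. 4.1 and Cor. 4.2 follow from one statement.

**Proposition A.1** (signed version). *Let $\Lambda$ be a finite signed Borel measure on $\mathcal G$ with $\int\rho\,d|\Lambda|<\infty$. If $\int\langle\nu,b\rangle\,d\Lambda(\nu)=0$ for every barycenter $b$, then $S_\Lambda$ vanishes on the non-collinear shapes.*

Choose a countable dense set $\Theta$ of unit vectors such that, for $|\Lambda|$-almost every $\nu$, each $\theta\in\Theta$ orders the atoms of $\nu$ without ties. By Fubini's theorem, a sequence of independent uniform directions works almost surely. We restrict attention to these $\nu$.

### A.1. What the Loss Can Read

A *cut* $(\theta,t)$, with $\theta\in\Theta$, removes mass $t$ from a measure. It takes the atoms in decreasing order of $\theta\cdot x$ and splits the last one if necessary. A *program* is a finite sequence of cuts of total mass less than $1$. It does not depend on $\nu$.

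**Lemma A.2** (reading the remainder). *Fix a program and $v\in\Theta$. Let $x_1,\dots,x_r$ be the atoms that the program leaves in $\nu$, in decreasing order of $v\cdot x$. Let $s_j$ be the total remaining mass of $x_1,\dots,x_j$. For every finite set $E\subset\mathbb R$,*
$$\int\sum_{j<r}\mathbf 1\{s_j\in E\}\;v\cdot(x_j-x_{j+1})\,d\Lambda=0.\tag{A.1}$$
*The integrand lies between $0$ and $2\rho(\nu)$.*

*Proof.* For a program $(\theta_k,t_k)_{k\le J}$, consider the compact convex set
$$K(\nu)=\Big\{\Big(\int x\,d\nu_k\Big)_{k\le J}:\ \nu_k\ge0,\ \sum_k\nu_k\le\nu,\ \nu_k(\mathbb R^d)=t_k\Big\}.$$
Its support function at $(y_k)$ is $\langle\nu,b\rangle$ with $b=\sum_kt_k\delta_{y_k}+(1-\sum_kt_k)\delta_0$, so it has $\Lambda$-integral zero. By Lemma C.1 and dominated convergence, the same holds for the face of $K(\nu)$ in any fixed direction.

Take faces successively, maximizing $\theta_1\cdot\int x\,d\nu_1$, then $\theta_2\cdot\int x\,d\nu_2$, and so on. Since there are no ties, this forces each $\nu_k$ to be the piece removed by the $k$-th cut. Thus the first moment of each removed piece has $\Lambda$-integral zero.

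Now append a cut $(v,s)$, and let $F_\nu(s)$ be the integral of $v\cdot x$ over the piece it removes. Then $\int F_\nu(s)\,d\Lambda=0$ for all $s$ below the remaining mass. The function $F_\nu$ is piecewise linear and $\rho(\nu)$-Lipschitz, and its slope drops by $v\cdot(x_j-x_{j+1})$ at $s_j$. Subtract the right derivative from the left derivative under the integral, and sum over $s\in E$. □

### A.2. Recording a Cloud in One Mass

We will use the following fact twice.

**(F)** *Let $x$ be a vertex of the convex hull of a finite non-collinear set. Among the strict orderings by a direction that put $x$ first, at least two different points occur in second place.*

Indeed, at least two edges meet at $x$. A direction exposing one of them, tilted slightly toward $x$, puts the nearest other point on that edge in second place.

Fix integers $L,n\ge3$, a direction $v\in\Theta$, a finite set $\Omega\subset\Theta$, and a *schedule* $\theta_1,\dots,\theta_{L-2}\in\Omega$. Call $\nu$ *admissible* if:

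- it has at most $n$ atoms;
- its weights are multiples of $1/L$;
- every strict ordering of its atoms by a direction is realized by a direction in $\Omega$.

In this subsection we measure mass in units of $1/L$. The *plain run* applies the cuts $(\theta_k,1)$ for $k=1,\dots,L-2$. We call $\nu$ *accepted* if the atoms left after step $L-3$ are not collinear. In that case there are three of them, each of unit mass, and two remain at the end.

Whenever two atoms remain, label them $z_1,z_2$ with $v\cdot z_1>v\cdot z_2$. Label the others $z_3,\dots,z_r$ in reverse order of disappearance, and let $k_j$ be the step at which $z_j$ disappears. Let $\operatorname{top}_j(\theta)$ be the index maximizing $\theta\cdot z_i$ over $i\le j$. The *record over $\Omega$* consists of $r$, the original weights of $z_1,\dots,z_r$, and the indices $\operatorname{top}_j(\theta)$ for $2\le j\le r$ and $\theta\in\Omega$.

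**Lemma A.3** (recording). *There is a program with the following properties for all admissible $\nu$. It leaves the same atoms as the plain run. When two are left, the final mass of $z_1$ takes one of finitely many values. This value determines whether $\nu$ is accepted and, if so, its record.*

*Proof.* **The probes.** Perform the scheduled cuts continuously, so that step $k$ occupies the time interval $(k-1,k]$. We interrupt them with instantaneous small cuts, called *probes*, arranged in levels $l=1,\dots,n$.

Put $\delta_0=1$. The *times of level $l$* are the odd multiples of $\delta_{l-1}/2$ in $(0,L-2)$. At each such time $t$, make one probe $(t,\theta)$ in every direction $\theta\in\Omega$. If level $l$ has $J_l$ probes, put $\delta_l=2^{-J_l}\delta_{l-1}/20$ and give them the masses $\delta_l,2\delta_l,\dots,2^{J_l-1}\delta_l$.

For a set $S$ of probes, write $|S|$ for its total mass and $S_{<l}$ for its members of level below $l$. The construction has two properties.

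- **(a)** All probes of level at least $l$ together have mass below $\delta_{l-1}/10$, and $|S_{<l}|$ is a multiple of $\delta_{l-1}$.
- **(b)** Each probe is heavier than all lighter probes combined. Hence, for integer $k$, the number $k-|S|$ determines both $k$ and $S$.

**The bookkeeping.** We claim that at every integer time the atoms present are those of the plain run. Moreover, each probe made so far is *charged* to one of these atoms, and the mass of an atom is its plain mass minus its charges.

Assume this at time $k-1$. Charge each new probe to the atom that it hits. If no atom disappears at step $k$ of the plain run, all masses stay above $9/10$, and the claim persists.

Otherwise, the disappearing atom has mass $k-t-|S|$ at time $t$, where $S$ is its current set of charges. At a time $t$ of level $l$, the number $k-t-|S_{<l}|$ is an odd multiple of $\delta_{l-1}/2$. By (a), the atom cannot be exhausted at such a time. It is therefore exhausted by the scheduled cut, at time
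$$\tau=k-|S|,\tag{A.2}$$
where $S$ is now its final set of charges. The remaining scheduled mass $k-\tau=|S|$ is taken from the next atom in direction $\theta_k$, which we call its *heir*. Transfer the charges $S$ to the heir. All surviving masses stay above $9/10$, so the claim holds at time $k$.

Suppose from now on that two atoms remain. Write $\tau_j$ and $S_j$ for the quantities in (A.2) belonging to $z_j$, $j\ge3$. The set $S_j$ contains the level-one probe $(k_j-\frac12,\theta_{k_j})$, so
$$k_j-\tfrac1{10}<\tau_j\le k_j-\delta_1.\tag{A.3}$$

For a probe $e$, start at the atom that it hits and follow heirs until first reaching one of $z_1,\dots,z_j$. Call the resulting index $h_j(e)$. Then
$$h_{j+1}(e)=\begin{cases}j+1,&e\in S_{j+1},\\ h_j(e),&\text{otherwise.}\end{cases}\tag{A.4}$$
The final mass of $z_1$ is $1-|\{e:h_2(e)=1\}|$. It takes finitely many values, and by (b) it determines $h_2$.

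**Detecting a disappearance.** At a probe time $t$ when exactly $z_1,\dots,z_j$ are present, $h_j(t,\cdot)=\operatorname{top}_j$ on $\Omega$.

Suppose instead that exactly $z_1,\dots,z_{j+1}$ are present and that they are not collinear. By (F) and admissibility, some $\theta\in\Omega$ puts $z_{j+1}$ first among them and puts an atom other than its heir second. Hence $h_j(t,\cdot)\ne\operatorname{top}_j$.

It follows from this and (A.3) that, for accepted $\nu$, the map $t\mapsto h_2(t,\cdot)$ is not constant over the level-$n$ times in $(L-3,L-2)$. If $\nu$ is not accepted, either no atom disappears in that interval, or an endpoint of three collinear atoms disappears and its heir is the middle one. In both cases the map is constant. Thus $h_2$ determines acceptance.

**Decoding.** Let $\nu$ be accepted, so that $z_1,z_2,z_3$ are not collinear. We proceed by induction on $j\ge2$. At stage $j$, assume that we know $h_j$ on all levels up to $l=n-j+2\ge2$, and also $k_j$ if $j\ge3$.

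We then know a level-$l$ time at which exactly $z_1,\dots,z_j$ are present. For $j=2$, take the last time of level $n$. For $j\ge3$, take the last time of level $l$ not exceeding $k_j-\frac12$. Reading $h_j$ there gives $\operatorname{top}_j$.

Go backward through the times of level $l$. If $h_j(t,\cdot)$ never changes, then $r=j$. Otherwise it first changes at the last such time $t^*$ before $\tau_{j+1}$. By (a) and (A.2),
$$t^*+\delta_{l-1}/2=k_{j+1}-|(S_{j+1})_{<l}|.$$
By (b), this determines $k_{j+1}$ and $(S_{j+1})_{<l}$. By (A.4), it determines $h_{j+1}$ on all levels up to $l-1$, which completes the induction.

We now know $r$, every $k_j$ and every $\operatorname{top}_j$. Since the schedule lies in $\Omega$, we know which atom loses a unit at each step of the plain run. This gives the original weights. □

### A.3. Proof of Proposition A.1

**Removing the bound on the size.** Let $\Omega_n$ consist of the first $n$ elements of $\Theta$. Fix $\theta,\alpha,\beta,v\in\Theta$ and positive rationals $p,q$ with $p+q<1$. For large $n$, put $L=n!$ and $\eta=1/L$. Use the schedule obtained by splitting the four cuts
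$$(\theta,\,1-p-q-\eta),\qquad(\beta,\,q-\eta),\qquad(\alpha,\,p-\eta),\qquad(\theta,\,\eta)\tag{A.5}$$
into steps of mass $\eta$.

Every fixed $\nu$ is admissible for $(L,n,\Omega_n)$ once $n$ is large. The masses after each cut in (A.5) are piecewise affine in $\eta$, with finitely many pieces. Hence acceptance and the labeling of the atoms are eventually independent of $n$. Let $A$ be the Borel set of eventually accepted measures. Membership in $A$ and the eventual records depend only on the shape.

Fix $k$ and a possible record $h$ over $\Omega_k$. Apply Lemma A.2 to the program of Lemma A.3. Take $E$ to be the set of final masses that signal acceptance and a record restricting to $h$. As $n\to\infty$, dominated convergence gives
$$\int_A v\cdot(z_1-z_2)\,\mathbf 1\{\text{the record over }\Omega_k\text{ is }h\}\,d\Lambda=0.\tag{A.6}$$

**Records determine shapes.** As $\Theta$ is dense, the records over all $\Omega_k$ determine the labeled normal fan of each polytope $\operatorname{conv}(z_1,\dots,z_j)$. They therefore determine its edges and their directions. The case $j=2$ fixes $z_1,z_2$ up to translation and positive dilation. For $j\ge3$, the point $z_j$ is a vertex of a polytope of dimension at least two. It is the intersection of two non-parallel edge lines through earlier points. Thus the records determine all positions and weights of the shape.

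The record events in (A.6) form a refining sequence of countable partitions. By Lemma C.3, they generate the Borel sets of shapes in $A$. On $A$ we have $v\cdot(z_1-z_2)=\sigma(\nu)\gamma(\bar\nu)$ with $\gamma>0$. So (A.6) shows that $\gamma S_\Lambda$, and hence $S_\Lambda$, vanishes on the shapes in $A$.

**The sets $A$ cover all non-collinear measures.** Let $x$ be a vertex of the convex hull of the support of a non-collinear $\nu$. The directions for which $x$ is strictly lowest form an open convex cone. By (F), applied to opposite directions, the second-lowest atom is not constant on this cone. Hence some direction in the cone has a tie for second place.

The tied atoms lie in a hyperplane that misses $x$. A nearby $\theta\in\Theta$ therefore has three lowest atoms $x,x',x''$, in increasing order, that are not collinear. Let $p,q$ be the masses of $x,x'$. Choose $\alpha,\beta\in\Theta$ exposing $x,x'$ respectively in this triangle. For small $\eta$, the first three cuts in (A.5) leave mass $\eta$ on each of $x,x',x''$. So $\nu\in A$.

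There are only countably many choices of $(\theta,\alpha,\beta,v,p,q)$, and the proposition follows. □

### A.4. Proofs of Theorem 4.1 and Corollary 4.2

If $\ell_P=\ell_{P'}$, Dirac barycenters give equality of the expected means and second moments. Then $\Lambda=P-P'$ satisfies the hypothesis of Prop. A.1. The converse is (2). For a normalized class, $S_P=P$. This proves the theorem.

For part 1 of the corollary, let $u\in L^2(P)$ be orthogonal to every $\langle\cdot,b\rangle$. By Cauchy–Schwarz, Prop. A.1 applies to $\Lambda=uP$. Hence $u$ is orthogonal to the given function $\sigma(\nu)g(\bar\nu)$, which must therefore lie in the closed span of the $\langle\cdot,b\rangle$.

For part 2, a signed measure $\Lambda$ on $K$ that annihilates all linear heads satisfies $\Lambda=S_\Lambda=0$. Apply the Hahn–Banach and Riesz theorems. □

## B. Non-identifiability for Graphons

### B.1. Proof of Lemma 4.3

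Both sides of (3) are continuous in $\nu$ for $\mathcal W_2$, so assume $\nu=\sum_s\lambda_s\delta_{x_s}$ is finitely supported. The case $N=1$ is trivial. Subtract the costs from a large constant to obtain nonnegative reward vectors $c_s\in\mathbb R^N$. Let $F(\lambda,p)$ be the maximal transport reward between the weights $\lambda$ and $p$.

Regard the simplex $\Delta$ as a body in $\mathbb R^{N-1}$, and put
$$K(c)=\{(p,t):p\in\Delta,\ 0\le t\le c\cdot p\}\subset\mathbb R^N.$$
The Minkowski sum $\sum_s\lambda_sK(c_s)$ is the region between $0$ and the graph of $F(\lambda,\cdot)$. By Lemma C.2,
$$\mathbb E_pF(\lambda,p)=\sum_{s_1,\dots,s_N}\lambda_{s_1}\cdots\lambda_{s_N}\,D(c_{s_1},\dots,c_{s_N}),\tag{B.1}$$
where $D$ is the mixed volume of the corresponding bodies divided by $\operatorname{vol}\Delta$. It remains to show, for each nonnegative $N\times N$ matrix $C$, that
$$D(C)=\frac1N\max_\pi\sum_jC_{j\pi(j)}.\tag{B.2}$$

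Apply (B.1) to the rows of $C$. It shows that $N!\,D(C)$ is the coefficient of $\lambda_1\cdots\lambda_N$ in the unique homogeneous polynomial of degree $N$ that equals $\mathbb E_pF(\lambda,p)$ on the simplex.

Adding $a_j+\beta_i$ to each $C_{ji}$, while keeping the entries nonnegative, adds $\sum_j\lambda_ja_j+\frac1N\sum_i\beta_i$ to $\mathbb E_pF$. So it adds $\frac1N(\sum_ja_j+\sum_i\beta_i)$ to both sides of (B.2). By assignment duality and a permutation of the rows, we may therefore assume that all entries lie in $[0,M]$ and that the diagonal entries equal $M$.

Monotonicity of mixed volumes now gives $D(MI)\le D(C)\le M$. For the matrix $MI$, we have $F(\lambda,p)=M\sum_i\min(\lambda_i,p_i)$. Since $\Pr(p_i>s)=(1-s)^{N-1}$,
$$\mathbb E_pF(\lambda,p)=\frac MN\sum_i\Big[\Big(\sum_j\lambda_j\Big)^N-\Big(\sum_{j\ne i}\lambda_j\Big)^N\Big].$$
The coefficient of $\lambda_1\cdots\lambda_N$ is $N!\,M$. Thus $D(MI)=M$, which proves (B.2). □

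### B.2. An Orthogonality Identity for Triangles

**Lemma B.1** (orthogonality to all max filters). *For every triple $Y\in\mathbb C^3$,*
$$\int_\Sigma h_Y(X)\,\frac{w^2}{z^7}\,dX=0.$$

*Proof.* Translating or permuting $Y$ does not change $h_Y$. By continuity, we may assume that $Y$ is centered and $Q(Y)>0$. In the coordinates $(z,w)$, the function $h_Y$ is the maximum of the six Euclidean inner products $X\cdot\pi Y$ on $\mathbb C^2=\mathbb R^4$.

**Integration by parts.** Let $\Box=\partial_z\partial_{\bar z}-\partial_w\partial_{\bar w}$. Put $\Phi=Q\varphi$ where $Q>0$, and $\Phi=0$ elsewhere. Away from the origin, $\Phi$ is locally Lipschitz and homogeneous of degree $-3$. Since $\varphi$ is holomorphic and homogeneous of degree $-5$, we have there, in the sense of distributions,
$$\Box\Phi=\partial_z\big(z\varphi\mathbf 1_{Q>0}\big)+\partial_w\big(w\varphi\mathbf 1_{Q>0}\big)=-3\,\varphi\mathbf 1_{Q>0}.$$
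There is no boundary term, because $\mathbf 1_{Q>0}$ is invariant under complex scaling and is thus annihilated by $z\partial_z+w\partial_w$.

Choose $\chi\in C_c^\infty(0,\infty)$ with $\int\chi(s)\,ds/s=1$, and regard it as a function of $s=|X|$. In polar coordinates, the terms of $\int h_Y\,\Box(\chi\Phi)$ that contain derivatives of $\chi$ carry a factor $\int\chi'(s)\,ds$ or $\int s\chi''(s)\,ds$. Both factors vanish. Therefore
$$-3\int_\Sigma h_Y\varphi=\int_{\mathbb R^4}h_Y\,\Box(\chi\Phi)=\int_{\mathbb R^4}\chi\Phi\;d(\Box h_Y).\tag{B.3}$$
The last equality follows by mollifying $\chi\Phi$, as $\Box h_Y$ is a locally finite measure.

**The walls.** The measure $\Box h_Y$ is carried by the three-dimensional walls on which two permutations $\pi,\pi'$ are both optimal. The six vectors $\pi Y$ are distinct and lie on a sphere, so exactly two are optimal at a generic point of a wall. The density on the wall is $Q(n)/(4|n|)$, where $n=\pi Y-\pi'Y$.

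If $\pi$ and $\pi'$ differ by a transposition, then $n$ is a permutation of a triple $(a,-a,0)$. This triple is collinear, so $Q(n)=0$. Only pairs of equal parity contribute.

Consider the wall on which $j\mapsto j$ and $j\mapsto j+1$ are both optimal, with indices modulo $3$. By assignment duality, $X$ lies on it exactly when there are numbers $\beta_k$ such that, for each $j$, the quantity $x_j\cdot y_k-\beta_k$ is maximal at $k=j$ and $k=j+1$. The $y_k$ are affinely independent, so $\beta_k=c\cdot y_k+\text{const}$ for some $c\in\mathbb R^2$. The condition then says that $x_j-c$ is an outer normal to the edge $[y_j,y_{j+1}]$.

Hence the wall consists of the centered versions $X(r)$ of the triples
$$(r_0u_0,\ r_1u_1,\ r_2u_2),\qquad r_j\ge0,\qquad u_j=-i\,(y_{j+1}-y_j).$$
The map $r\mapsto X(r)$ is linear and injective. Since $\sum_ju_j=0$, the three determinants $\det(u_j,u_{j+1})$ are equal, and they are positive. So $Q(X(r))$ is a positive multiple of $r_0r_1+r_1r_2+r_2r_0$.

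The other two walls between even permutations are cyclic relabelings of this one, and they contribute equally to (B.3). The walls between odd permutations lie in $\{Q\le0\}$, where $\Phi=0$. By homogeneity, it remains to prove that $I(\varphi)=0$, where
$$I(\psi)=\int_{\Delta}(r_0r_1+r_1r_2+r_2r_0)\,\psi(X(r))\,dr_0\,dr_1,\qquad\Delta=\{r\ge0:\ r_0+r_1+r_2=1\}.$$

**The cancellation.** If $0\notin\operatorname{conv}(A_0,A_1,A_2)\subset\mathbb C$, then
$$\int_\Delta\frac{r_0r_1+r_1r_2+r_2r_0}{(r_0A_0+r_1A_1+r_2A_2)^5}\,dr_0\,dr_1=\frac{A_0+A_1+A_2}{24\,(A_0A_1A_2)^2}.\tag{B.4}$$
To see this, note that both sides have degree $-5$, so we may rotate the $A_j$ into the right half-plane. Then integrate $(r_0r_1+r_1r_2+r_2r_0)\,e^{-\sum_jr_jA_j}$ over $\mathbb R_+^3$, once coordinatewise and once radially.

For $|t|<1$, put $a_j=(\zeta^{-j}+t\zeta^j)/3$, so that $\sum_ja_j=0$. For $s=0,1,2$, the linear form
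$$\lambda_s(X)=\zeta^sz+t\,\zeta^{-s}w=\sum_ja_{j-s}x_j$$
has no zero on $\{Q\ge0\}\setminus\{0\}$. Thus (B.4) applies with $A_j=a_{j-s}u_j$. The product $A_0A_1A_2$ does not depend on $s$, so
$$I\Big(\sum_s\lambda_s^{-5}\Big)=\frac{(\sum_ja_j)(\sum_ju_j)}{24\,(a_0a_1a_2\,u_0u_1u_2)^2}=0.$$
This holds for all $|t|<1$. The coefficient of $t^2$ in $\sum_s\lambda_s^{-5}$ is $15\sum_s\zeta^{-9s}w^2z^{-7}=45\,\varphi$. Hence $I(\varphi)=0$. □

## C. Third-party Lemmas

**Lemma C.1** (derivatives of support functions; Schneider, 2014, Thm. 1.7.2). *Let $h_K$ be the support function of a nonempty compact convex set $K$. Then $\lim_{\varepsilon\downarrow0}(h_K(u+\varepsilon v)-h_K(u))/\varepsilon=h_F(v)$, where $F$ is the face of $K$ maximizing the inner product with $u$.*

**Lemma C.2** (mixed volumes; Schneider, 2014, Sect. 5.1). *There is a symmetric function $V$ of $N$ nonempty compact convex sets in $\mathbb R^N$, nondecreasing under inclusion in each argument, such that for all $\lambda_s\ge0$,*
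$$\operatorname{vol}\Big(\sum_s\lambda_sK_s\Big)=\sum_{s_1,\dots,s_N}\lambda_{s_1}\cdots\lambda_{s_N}V(K_{s_1},\dots,K_{s_N}).$$

**Lemma C.3** (a consequence of the Lusin–Souslin theorem; Kechris, 1995, Thm. 15.1). *A countable family of Borel sets that separates the points of a standard Borel space generates its Borel $\sigma$-algebra.*
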